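# Thermodynamic Machine Learning in Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Crutchfield, and Gu showed that, among dissipationless agents, the one that harvests the most work from a data string holds the maximum-likelihood model. What does work maximization learn when agents have a deadline? We answer this for data stored in overdamped Brownian particles in a flat rectangular box, with agents that fully control the potential and are ranked by bath-averaged work. The work lost to a wrong model always lies between $\kappa$ and $1$ times the relative entropy, in units of $k_BT$. We find the best constant $\kappa$ in closed form. It depends only on the box's diameter measured in diffusion lengths, and not on the dimension or the model. It yields a finite-sample guarantee for any finite population containing the true process. For independent symbols and smooth, correctly specified models, the worst-case statistical efficiency relative to maximum likelihood is exactly $4\kappa/(1+\kappa)^2$, under a differentiability condition met by almost every source. One diffusion time guarantees over 82%. For smooth positive models, the fast limit is score matching, which admits no comparable model-independent bound.

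## I. Introduction

How long must a physical learner spend with each datum? From Maxwell's demon onward, the link between knowledge and work has been most transparent when time is free. A demon that knows where a molecule is, and moves its piston slowly enough, turns all of that knowledge into work.

Boyd, Crutchfield, and Gu made this link into a principle of learning [1]. In their framework, an agent that dissipates nothing when its model $\theta$ is correct produces, from any word $y_{0:L}$ over the alphabet $\mathcal Y$, the work

$$
\langle W^\theta_{|y_{0:L}}\rangle=k_BT\,\ell(\theta|y_{0:L})+k_BT\,L\ln|\mathcal Y|,\tag{1}
$$

where $\ell$ is the log-likelihood. Selecting for work is then maximum-likelihood estimation.

Zero dissipation is essential to their derivation, and an overdamped agent with a deadline cannot achieve it. Such an agent pays friction for moving probability. It prefers free energy that can be collected by short moves and leaves the rest in its exhaust. One might expect it to be nearly blind to some features of the data, such as the relative weight of two separated clusters. One might also expect the blindness to worsen without limit as models become rougher or higher dimensional.

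The following shows that the blindness has a ceiling, and computes it. Sections II and III set out the framework and background. Section IV finds the work an optimal finite-time agent draws from a single input. Section V gives the central result, a sharp two-sided replacement for Eq. (1), and derives its statistical consequences. Section VI compares with earlier work. The longer proofs are in the appendices.

## II. Framework

Set $k_BT=1$. A datum is the position $x$ of a Brownian system in a rectangular box $\Omega\subset\mathbb R^d$ of diameter $\Delta$, with reflecting walls. As in Ref. [1], the resting energy landscape is flat. Densities are taken relative to the uniform probability measure $\pi$ on $\Omega$. A *model* is any bounded probability density $p$, and $\langle\cdot\rangle_p$ denotes its average.

An agent holds the system for a time $\tau$ and applies a potential $E(x,t)$, so that

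$$
dX_t=-D\nabla E(X_t,t)\,dt+\sqrt{2D}\,dB_t .
$$

The potential vanishes before and after the interaction. During it, the potential consists of finitely many smooth pieces separated by quenches. Throughout, a function on $\Omega$ is *smooth* if its extension by reflection in the walls is $C^\infty$. The work produced is $W=-\int\partial_tE(X_t,t)\,dt$, quenches included. Following Ref. [1], we rank agents by the work averaged over the heat bath for the given input:

$$
w_E(x)=\langle W\,|\,X_0=x\rangle .
$$

A finite alphabet $\mathcal Y$ is stored in disjoint cells $C_y\subset\Omega$ of equal measure $\pi(C_y)=v$, with the system uniformly distributed in its cell. A symbol distribution $\theta$ is then the model $p_\theta$ that equals $\theta(y)/v$ on $C_y$ and zero outside the cells. Szilard's box, divided in half, is the simplest case.

One dimensionless number measures the agent's haste:

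$$
r=\frac{\Delta}{\sqrt{2D\tau}}.
$$

The system may also hold a block of $n$ symbols, with arbitrary correlations among them. The box $\Omega^n$ has diameter $\sqrt n\,\Delta$, and the same throughput allows the time $n\tau$. So $r$ is independent of block length. This is why bounds free of the dimension matter here.

## III. Preliminaries

### A. Estimation by Scoring

Suppose each candidate takes the action that is best under its own model. Then the true model earns the highest mean payoff, so the payoff is a *proper scoring rule* [2]. Propriety alone says nothing about how much data is needed to identify the true model.

To measure that, we use the relative entropy and the Bhattacharyya distance:

$$
\mathrm{KL}(p\|p')=\Big\langle\ln\frac p{p'}\Big\rangle_p,\qquad B(p,p')=-\ln\int\sqrt{pp'}\,d\pi .
$$

In a regular parametric family with Fisher information $\mathcal I$, maximum likelihood has asymptotic covariance $\mathcal I^{-1}$. An estimator with asymptotic covariance $\Gamma$ has *efficiency* at least $e$ if $\Gamma\preceq\mathcal I^{-1}/e$. It then needs at most $1/e$ times as much data for the same precision.

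### B. Finite-Time Thermodynamics

The nonequilibrium free energy is $F(p)=\langle\ln p\rangle_p$. Moving from $p$ to $q$ in time $\tau$ dissipates at least $\mathcal W_2^2(p,q)/D\tau$, where $\mathcal W_2$ is the quadratic Wasserstein distance, and this bound can be approached [3]. Optimizing over the exhaust $q$ gives the maximum mean work:

$$
\Phi(p):=\sup_E\langle w_E\rangle_p=F(p)-G(p),\qquad G(p)=\inf_q\Big[F(q)+\frac{\mathcal W_2^2(p,q)}{D\tau}\Big].\tag{2}
$$

Appendix A verifies this known formula for our class of protocols. The unharvested free energy $G$ is the value of one Jordan–Kinderlehrer–Otto step [4].

It has a dual description [5]. For a continuous function $g$, put

$$
g^+(z)=\max_x\Big[g(x)-\frac{|x-z|^2}{D\tau}\Big],\qquad\Lambda(g)=\ln\int e^{g^+}d\pi .\tag{3}
$$

Then $G(p)=\max_g[\langle g\rangle_p-\Lambda(g)]$. We write $g_p$ for a maximizer with $\Lambda(g_p)=0$. Appendix B shows that it exists and is unique on the support of $p$.

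## IV. Agent Energetics

### A. Work from a Single Input

Equation (2) concerns an ensemble, whereas training uses particular data. Optimality on average turns out to fix the work from individual inputs. Define

$$
w_p(x)=\ln p(x)-g_p(x).\tag{4}
$$

**Result 1.** *Any protocol with $\langle w_E\rangle_p\ge\Phi(p)-\epsilon$ satisfies $\langle|w_E-w_p|\rangle_p\le\epsilon+\sqrt{2\epsilon}$.*

We therefore call $w_p$ the work of the *optimal agent* with model $p$. Like a quasistatic agent, it is a limit of actual protocols. For symbols, averaging over a cell gives

$$
w_\theta(y)=\ln\theta(y)-\ln v-\langle g_{p_\theta}\rangle_{C_y}.
$$

When the cells fill the box, the first two terms are those of Eq. (1). The last term depends on both the datum and the model, so it can change which agent wins.

### B. Slow and Fast Agents

**Result 2.** *On the support of any model, $|g_p|\le\Delta^2/D\tau$. If $p$ is smooth and positive then, as $\tau\to0$ and uniformly in $x$,*

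$$
w_p=-\frac{D\tau}{2}\Big(\nabla^2\ln p+\tfrac12|\nabla\ln p|^2\Big)+O(\tau^2),\tag{5}
$$

*with an error constant that depends on $p$.*

The expression in parentheses is Hyvärinen's loss [6]. Slow agents are thus ranked by likelihood and fast agents by score matching.

The second limit is cause for concern. The best constant relating the excess score-matching loss to relative entropy is set by the model's log-Sobolev constant, and score matching can be very inefficient on distributions with bottlenecks [7]. Even in a fixed interval, that constant is unbounded over models. We now show that any positive interaction time removes this dependence on the model.

## V. Work–Likelihood Correspondence at Finite Speed

### A. Work Lost to a Wrong Model

Suppose the data follow $p$ and the agent's model is $p'$. Compared with the best agent under the same deadline, it loses the work

$$
R(p\|p')=\langle w_p-w_{p'}\rangle_p=\mathrm{KL}(p\|p')-\langle g_p-g_{p'}\rangle_p .
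$$

Define

$$
b=r\int_0^re^{rs-s^2/2}\,ds,\qquad\kappa=\frac1{1+b},\qquad\eta=1-\kappa .\tag{6}
$$

**Result 3.** *In every dimension, all models $p$ and $p'$ satisfy*

$$
\big\langle e^{(g_p-g_{p'})/\eta}\big\rangle_{p'}\le1\tag{7}
$$

*and*

$$
\boxed{\ \kappa\,\mathrm{KL}(p\|p')\ \le\ R(p\|p')\ \le\ \mathrm{KL}(p\|p')\ }\tag{8}
$$

*For every $r>0$, neither constant in Eq. (8) can be improved, even for three symbols stored in an interval.*

Appendix C proves Eq. (7), and Appendix E proves sharpness. To obtain Eq. (8), let $u=g_p-g_{p'}$. Duality gives $\langle u\rangle_p=G(p)-\langle g_{p'}\rangle_p\ge0$, which is the upper bound. The Gibbs variational principle and Eq. (7) give

$$
\langle u/\eta\rangle_p\le\mathrm{KL}(p\|p')+\ln\langle e^{u/\eta}\rangle_{p'}\le\mathrm{KL}(p\|p'),
$$

which is the lower bound.

Equation (8) applies to individual training strings. Let $\hat\theta$ be the symbol frequencies of $y_{0:L}$. A memoryless agent produces $W^\theta=\sum_jw_\theta(y_j)$ and has log-likelihood $\ell(\theta)$. Taking $p=p_{\hat\theta}$ yields

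$$
\kappa\,[\ell(\hat\theta)-\ell(\theta)]\le W^{\hat\theta}-W^\theta\le\ell(\hat\theta)-\ell(\theta).
$$

It also covers model classes that omit the truth. The candidate with the greatest mean work has relative entropy at most $1/\kappa$ times that of the closest candidate. Appendix E shows that this factor, too, is sharp. Maximum work and maximum likelihood are therefore different principles at every finite $\tau$.

### B. Selection from Finite Data

Now let each candidate be a model of a whole symbol process, such as an $\epsilon$-machine. At step $j$ it predicts $\theta_j=\Pr_\theta(\cdot\,|\,y_{0:j})$ and applies the corresponding optimal protocol. We rank candidates by the work drawn from the symbols, $\sum_jw_{\theta_j}(y_j)$. This ranking does not charge for updating the agent's memory. Memoryless agents, including those acting on blocks, have no such cost.

**Result 4.** *Suppose $y_{0:L}$ is generated by $\theta^*$, one of $M$ candidates. With probability at least $1-\delta$, every maximum-work candidate $\theta$ satisfies*

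$$
\sum_{j=0}^{L-1}B(\theta^*_j,\theta_j)\le\frac{1+\kappa}{2\kappa}\,\ln\frac M\delta .\tag{9}
$$

At $\kappa=1$ this is the standard guarantee for maximum likelihood [8]. The deadline multiplies it by $1+b/2$. No stationarity or mixing is assumed. The proof is in Appendix D.

### C. Statistical Efficiency

For independent data we can find the exact worst-case price of speed. Call a strictly positive symbol distribution *regular* if $\theta\mapsto w_\theta$ is differentiable there. This map is locally Lipschitz, so almost every point of the simplex is regular. We do not prove that every point is.

By a *parametric family* we mean a continuous injection $\vartheta\mapsto\theta(\vartheta)$ from a compact subset of $\mathbb R^k$ into the open simplex. It is required to be $C^1$ near an interior true parameter $\vartheta_0$, with nonsingular Fisher information $\mathcal I$ there.

**Result 5.** *Let $L$ symbols be drawn independently from a regular distribution $\theta(\vartheta_0)$ in a parametric family. The maximum-work estimate $\hat\vartheta$ satisfies $\sqrt L(\hat\vartheta-\vartheta_0)\Rightarrow N(0,\Gamma)$, with*

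$$
\Gamma\preceq\frac{(1+\kappa)^2}{4\kappa}\,\mathcal I^{-1}.\tag{10}
$$

*For each $r>0$, the infimum of the efficiency over boxes, encodings, and such families is exactly $4\kappa/(1+\kappa)^2$.*

Appendices D and E give the proof. In terms of the diffusion time $\tau_D=\Delta^2/2D$, some values are:

| $\tau/\tau_D$ | 4 | 1 | 1/4 | 1/9 |
|---|---|---|---|---|
| $\kappa$ | 0.786 | 0.415 | 0.054 | 0.003 |
| Worst-case efficiency | 0.986 | 0.829 | 0.193 | 0.012 |

For slow agents the worst-case efficiency is

$$
1-\Big(\frac{\Delta^2}{4D\tau}\Big)^2+O(\tau^{-3}).
$$

Haste costs work at first order in $1/\tau$, but it costs statistical precision only at second order. For fast agents the worst-case efficiency is asymptotic to a constant times $r^{-1}e^{-\Delta^2/4D\tau}$. The exponent is that for a free particle to cross the box before the deadline.

## VI. Learning, Transport, and the Cost of Speed

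These results sit where three lines of inquiry meet.

The first connects work with inference. Reference [1] and its sequel on overfitting [9] use dissipationless agents, and Touzo et al. relate optimal work extraction to description length [10]. Kolchinsky and Wolpert found the extra dissipation incurred when a fixed process receives the wrong input distribution [11]. Their formula holds at any speed, but it varies the input while keeping the protocol fixed. Learning compares different protocols on the same input. In finite time those protocols implement different channels and have different minimum dissipations, which is what Eq. (8) must control.

The second concerns alternatives to likelihood. Equation (2) is also the objective of transport-regularized normalizing flows. Xu, Cheng, and Xie observed by a formal expansion that its short-time limit learns the score [12], and Eq. (5) is a rigorous single-input version of that observation. Baptista et al. developed the duality and first variation of $G$ [5]. Energy discrepancy is a different interpolation between score matching and likelihood, built on Gaussian smoothing [13]. The closest statistical comparison is that of Koehler, Heckett, and Risteski [7]. Their guarantees for score matching involve the model's log-Sobolev or Poincaré constant, together with its smoothness in the asymptotic bound. The constants in Results 3–5 involve none of these. We make no claim, though, that $w_p$ is as cheap to evaluate digitally as Hyvärinen's loss.

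The third is the stability of optimal transport. Delalande and Mérigot established strong convexity of the Kantorovich functional using the Brascamp–Lieb inequality [14]. Equation (7) is an inequality of that general kind. Recent work gives sharp bounds on transport potentials in terms of $\mathcal W_2$, for a fixed uniformly log-concave source [15, 16]. Here the role of the source is played by the exhaust, which changes with the model and need not be log-concave. Our proof combines the localization lemma of Lovász and Simonovits [17] with an argument due to Busemann and Ball [18]. To our knowledge, Eq. (7), its optimal constant, and the consequences in Section V are new.

## VII. Conclusion

For overdamped agents in a box, selection by work remains within a fixed factor of selection by likelihood at every interaction time. The factor depends only on how that time compares with the time to diffuse across the box. A few diffusion times recover nearly all the statistical efficiency of a quasistatic learner, in any dimension. Well below one diffusion time, there are sources for which the maximum-work learner needs exponentially more data.

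Three extensions remain open: charging for finite-time memory updates, ranking agents by a single noisy work measurement, and treating jump processes with bounded rates.

## Appendix A: Maximum Mean Work

First take $p$ smooth and positive. Reflection turns the dynamics into a smooth diffusion on a torus. Its density obeys $\partial_t\rho+\nabla\cdot(\rho\mathbf v)=0$, with $\mathbf v=-D\nabla(E+\ln\rho)$ tangent to the walls. Differentiating $\int\rho(E+\ln\rho)\,d\pi$ and adding the quenches gives

$$
\langle w_E\rangle_p=F(p)-F(\rho_\tau)-\frac1D\int_0^\tau\!\!\int\rho|\mathbf v|^2d\pi\,dt .\tag{A1}
$$

The flow of $\mathbf v$ couples $p$ to $\rho_\tau$. By Cauchy–Schwarz, the double integral, called the action, is at least $\mathcal W_2^2(p,\rho_\tau)/\tau$. Hence $\langle w_E\rangle_p\le F(p)-G(p)$.

Let $P_\epsilon$ denote free diffusion for time $\epsilon$. For a general model, $P_\epsilon p\to p$ boundedly in $L^1$. The inequality passes to the limit because $w_E$ is bounded and

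$$
|G(p)-G(p')|\le2\Delta\,\mathcal W_2(p,p')/D\tau .\tag{A2}
$$

Conversely, fix $q$ with $F(q)<\infty$. First let the system diffuse freely for time $\epsilon$, at zero work. Over the remaining time, let $\mu_t$ be the straight-line interpolation of an optimal coupling of $p$ and $q$. The path $\rho_t=P_\epsilon\mu_t$ is smooth and positive. Convolving the reflected flux with the same heat kernel gives a velocity field for $\rho_t$. By Jensen's inequality its action is at most $\mathcal W_2^2(p,q)/(\tau-\epsilon)$.

Solve $\nabla\cdot(\rho\nabla\varphi)=-\partial_t\rho$ on the torus. The mean-zero solution is smooth and reflection symmetric. Its gradient is the $L^2(\rho)$ projection of that velocity field onto gradients, so its action is no larger. The potential $E=-\ln\rho-\varphi/D$ realizes the path. By Eq. (A1) and $F(P_\epsilon q)\le F(q)$, it produces at least

$$
F(P_\epsilon p)-F(q)-\frac{\mathcal W_2^2(p,q)}{D(\tau-\epsilon)} .
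$$

Letting $\epsilon\to0$ proves Eq. (2).

## Appendix B: Work Production of Optimal Agents

### 1. Dual Potentials

Write $c(x,z)=|x-z|^2/D\tau$. We allow $g$ to be defined on any compact $K\subseteq\Omega$, with the maximum in Eq. (3) taken over $K$. The main text uses $K=\Omega$.

The function $g^+(z)+|z|^2/D\tau$ is convex. The maximizer $\xi_g(z)$ in Eq. (3) is unique wherever this function is differentiable, hence almost everywhere. Let $p^g$ be the image under $\xi_g$ of the measure $e^{g^+-\Lambda(g)}\pi$.

**Lemma 1.**

*(a) Every probability measure $p$ on $K$ satisfies $G(p)\ge\langle g\rangle_p-\Lambda(g)$, with equality if $p=p^g$.*

*(b) The right side has a continuous maximizer, and every maximizer satisfies $p^g=p$.*

*(c) If $\Lambda(g)=\Lambda(g')=0$ and $p^g\le e^\delta p^{g'}$, then $g-g'\le\delta$ on the support of $p^{g'}$.*

Parts (a) and (b) are the duality of Ref. [5]. Part (c) is a comparison principle of the type in Ref. [19].

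*Proof.* (a) Since $c(x,z)\ge g(x)-g^+(z)$, transport from $p$ to $q$ costs at least $\langle g\rangle_p-\langle g^+\rangle_q$. Also $F(q)-\langle g^+\rangle_q\ge-\Lambda(g)$. Both are equalities for $q=e^{g^+-\Lambda(g)}$ coupled to $p^g$ by $\xi_g$.

(b) Replacing $g$ by $\min_z[g^+(z)+c(\cdot,z)]$ does not decrease $g$ and preserves $g^+$. The resulting functions are uniformly Lipschitz. The objective ignores additive constants, so Arzelà–Ascoli gives a maximizer. For continuous $u$, the derivative of $(g+su)^+$ at $s=0$ is $u(\xi_g)$ almost everywhere. By dominated convergence, that of $\Lambda(g+su)$ is $\langle u\rangle_{p^g}$. Stationarity gives $p^g=p$.

(c) With $u=g-g'$, the definition of $g^+$ gives $u(\xi_{g'})\le g^+-g'^+\le u(\xi_g)$. So, for $t>\delta$,

$$
p^g(u>t)\ge\int_{\{u(\xi_{g'})>t\}}e^{g^+}d\pi\ge e^t\,p^{g'}(u>t).
$$

This forces $p^{g'}(u>t)=0$. ∎

Taking $\delta=0$ in (c) gives uniqueness of $g_p$ on the support of $p$. Part (c) also shows that $\theta\mapsto w_\theta$ is locally Lipschitz on the open simplex.

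### 2. Proof of Result 1

Let $\tilde p=e^{w_E+g_p}/Z$, with $Z$ the normalizing constant. This is a bounded density. Equation (2) and Lemma 1(a) give

$$
\langle w_E\rangle_{\tilde p}\le F(\tilde p)-\langle g_p\rangle_{\tilde p}=\langle w_E\rangle_{\tilde p}-\ln Z,
$$

so $Z\le1$. Where $p>0$, put $f=w_E-w_p=\ln(\tilde p/p)+\ln Z$. Since $\langle w_p\rangle_p=\Phi(p)$, we have $\mathrm{KL}(p\|\tilde p)\le-\langle f\rangle_p\le\epsilon$. Pinsker's inequality then gives

$$
\langle f_+\rangle_p\le\int(\tilde p-p)_+\,d\pi\le\sqrt{\epsilon/2}.
$$

The result follows from $|f|=2f_+-f$.

In addition, $\int_{\{p=0\}}e^{w_E+g_p}d\pi\le\tilde p(p=0)\le\epsilon$. This justifies the value $w_p=-\infty$ on inputs the model forbids.

### 3. Proof of Result 2

The oscillation of $g_p^+$ is at most $\Delta^2/D\tau$, and $\Lambda(g_p)=0$ forces $g_p^+(z_0)=0$ for some $z_0$. Thus $g_p(x)\le c(x,z_0)\le\Delta^2/D\tau$, while $g_p(\xi_{g_p})\ge g_p^+\ge-\Delta^2/D\tau$. This proves the first claim.

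For the second, put $\sigma=D\tau/2$, let $H$ be the expression in parentheses in Eq. (5), and set $g=\ln p+\sigma H$. For small $\sigma$, the map $T(x)=x-\sigma\nabla g(x)$ is a diffeomorphism of $\mathbb R^d$. Each $T_i$ increases in $x_i$ and equals $x_i$ on the hyperplanes of the two corresponding walls, so $T(\Omega)=\Omega$.

Strict concavity of $g-c(\cdot,z)$ gives $\xi_g=T^{-1}$ and $g^+\circ T=g-\sigma|\nabla g|^2/2$. Therefore

$$
\ln p^g=g-\Lambda(g)-\frac\sigma2|\nabla g|^2+\ln\det(1-\sigma\,\mathrm{Hess}\,g)=\ln p-\Lambda(g)+O(\sigma^2).
$$

Both densities are normalized, so $\Lambda(g)=O(\sigma^2)$. Applying Lemma 1(c) in both directions yields $g_p=g+O(\sigma^2)$, which is Eq. (5).

## Appendix C: Proof of the Exponential Inequality

Rescale lengths so that $c(x,z)=|x-z|^2/2$. The box then has diameter $2r$. We show that all continuous $g$ and $u$ satisfy

$$
\Lambda(g+u)\ge\Lambda(g)+\eta\ln\langle e^{u/\eta}\rangle_{p^g}.\tag{C1}
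$$

Taking $g=g_{p'}$ and $u=g_p-g_{p'}$ gives Eq. (7).

The idea is that the exhaust cannot have a deep bottleneck, whatever the input looks like. We quantify this on a line, convert it to a curvature bound for $\Lambda$, and then reduce the general case to lines.

### 1. Bottlenecks

Let $I=\int_0^re^{rs-s^2/2}ds$, so that $b=rI$.

**Lemma 2.** *Let $\rho\propto e^{\psi(t)-t^2/2-U(t)}$ be a probability density on an interval of length at most $2r$. Suppose $U$ is convex and finite in the interior, and $\psi$ is Lipschitz with slopes in $[\bar a-r,\bar a+r]$. Then the distribution function $Q$ satisfies $Q(1-Q)\le I\rho/2$ at every interior point.*

*Proof.* Fix an interior point $t$, at distances $\lambda_\pm$ from the right and left ends. Let $m=\bar a-t-U'(t)$, using any subgradient. Then

$$
\rho(t\pm s)\le\rho(t)f_\pm(s),\qquad f_\pm(s)=e^{(r\pm m)s-s^2/2}.
$$

With $I_\pm=\int_0^{\lambda_\pm}f_\pm$, it follows that

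$$
\frac{\rho}{Q(1-Q)}=\frac\rho Q+\frac\rho{1-Q}\ge\frac1{I_-}+\frac1{I_+}.
$$

We bound the right side by the Busemann–Ball argument [18]. For $0<\nu<1$, define $s_\pm(\nu)$ by $\int_0^{s_\pm}f_\pm=\nu I_\pm$, so that $f_\pm(s_\pm)s_\pm'=I_\pm$. Put

$$
s=\frac{2s_+s_-}{s_++s_-},\qquad\omega=\frac{s_-}{s_++s_-}.
$$

Since $\omega s_+=(1-\omega)s_-=s/2$, the terms in $m$ cancel in the weighted geometric mean of $f_\pm(s_\pm)$. Convexity of $s^2$ then gives

$$
e^{rs-s^2/2}\ge f_+(s_+)^\omega f_-(s_-)^{1-\omega}.
$$

By the arithmetic–geometric mean inequality,

$$
s'=2\omega^2s_+'+2(1-\omega)^2s_-'\ge2(\omega s_+')^\omega\big((1-\omega)s_-'\big)^{1-\omega}.
$$

Multiplying, and using the geometric–harmonic mean inequality,

$$
e^{rs-s^2/2}s'\ge2(\omega I_+)^\omega\big((1-\omega)I_-\big)^{1-\omega}\ge\frac2{1/I_++1/I_-}.
$$

As $\nu$ runs from $0$ to $1$, $s$ increases from $0$ to the harmonic mean of $\lambda_\pm$, which is at most $r$. Integration gives $1/I_++1/I_-\ge2/I$. ∎

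### 2. One Dimension

Keep the interval and $U$ as in Lemma 2. Fix slopes $a_1<\dots<a_N$ with $a_N-a_1\le2r$. For $h\in\mathbb R^N$, define

$$
\psi_h(t)=\max_i(h_i+a_it),\qquad\Psi(h)=\ln\int e^{\psi_h(t)-t^2/2-U(t)}dt .
$$

Let $\rho$ be the normalized integrand, and let $P_i(h)$ be its mass on the set where line $i$ is highest. The function $\Psi$ is convex and $C^1$, with gradient $P$.

**Lemma 3.** *If all $P_i(h)>0$, then for every $u\in\mathbb R^N$,*

$$
\Psi(h+u)\ge\Psi(h)+\eta\ln\sum_iP_i(h)\,e^{u_i/\eta}.
$$

*Proof.* The case $N=1$ is an equality. Otherwise, on the open set where all $P_i>0$, the breakpoints are $t_k=(h_k-h_{k+1})/(a_{k+1}-a_k)$. Differentiating the integrals between breakpoints shows that $\Psi$ is $C^2$ there. Its second derivative in direction $u$ is

$$
\Psi''[u]=\mathrm{Var}_P(u)+\mathcal E(u),\qquad\mathcal E(u)=\sum_k\rho(t_k)\frac{(u_{k+1}-u_k)^2}{a_{k+1}-a_k}.\tag{C2}
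$$

Write $u$ as a sum of step functions, and let $Q_k=Q(t_k)$. The triangle inequality, Cauchy–Schwarz, and Lemma 2 give

$$
\begin{aligned}
\mathrm{Var}_P(u)&\le\Big(\sum_k|u_{k+1}-u_k|\sqrt{Q_k(1-Q_k)}\Big)^2\\
&\le\mathcal E(u)\sum_k(a_{k+1}-a_k)\frac{Q_k(1-Q_k)}{\rho(t_k)}\le b\,\mathcal E(u).
\end{aligned}
$$

Hence $\Psi''[u]\ge(1+1/b)\mathrm{Var}_P(u)=\mathrm{Var}_P(u)/\eta$.

Since $\Psi(h)\ge\max_ih_i-\text{const}$, the function $h\cdot P'-\Psi(h)$ attains its maximum for each $P'$ in the open simplex. So every such $P'$ is a gradient of $\Psi$. By the inverse function theorem, applied modulo constants, the Legendre transform $\Psi^*$ is $C^2$ on the open simplex. In a tangent direction $e$,

$$
(\Psi^*)''[e]=\sup_u\big(2u\cdot e-\Psi''[u]\big)\le\eta\sum_i\frac{e_i^2}{P_i}.
$$

Integrating along the segment from $P=P(h)$ to $P'$ gives

$$
\Psi^*(P')\le\Psi^*(P)+h\cdot(P'-P)+\eta\,\mathrm{KL}(P'\|P).
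$$

Therefore

$$
\Psi(h+u)\ge(h+u)\cdot P'-\Psi^*(P')\ge\Psi(h)+u\cdot P'-\eta\,\mathrm{KL}(P'\|P).
$$

Choose $P'_i\propto P_ie^{u_i/\eta}$. ∎

### 3. Any Dimension

We use the following published result.

**Localization lemma** [17]. *Let $\phi_1,\phi_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are points $z_0,z_1$ and an affine function $l:[0,1]\to[0,\infty)$ such that*

$$
\int_0^1l(t)^{d-1}\phi_i\big((1-t)z_0+tz_1\big)\,dt>0,\qquad i=1,2.
$$

First let $K$ be finite. Let $\underline u(z)$ be the least value of $u$ among the maximizers defining $g^+(z)$. This function is lower semicontinuous. Put

$$
f_0=e^{(g+u)^+},\qquad f_1=e^{g^++\underline u/\eta},\qquad f_2=e^{g^+}.
$$

Equation (C1) says that $\int_\Omega f_0\ge(\int_\Omega f_1)^\eta(\int_\Omega f_2)^{1-\eta}$.

Suppose it fails. It still fails after inserting the weight $\chi(z)=\min\{1,n\,\mathrm{dist}(z,\Omega^c)\}$, for large $n$. This weight is continuous and log-concave. We can then choose $c_1,c_2>0$ with $c_1^\eta c_2^{1-\eta}=1$ such that both functions $\phi_i=\chi(f_i-c_if_0)$ have positive integral.

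The localization lemma supplies a segment on which both weighted integrals remain positive. It cannot be a single point, because $f_1^\eta f_2^{1-\eta}\le f_0$ pointwise. Parametrize it by arc length as $z_0+t\mathbf e$. The weight $e^{-U}=\chi\,l^{d-1}$ is log-concave and is positive on an interval of length at most $2r$. On that interval,

$$
\int f_0e^{-U}<\Big(\int f_1e^{-U}\Big)^\eta\Big(\int f_2e^{-U}\Big)^{1-\eta}.\tag{C3}
$$

Along the segment, however,

$$
g^+(z_0+t\mathbf e)=-\frac{t^2}2+\max_{x\in K}\Big[g(x)-\frac{|x-z_0|^2}2+t\,(x-z_0)\cdot\mathbf e\Big].
$$

The slopes differ by at most $2r$. Keep only the lines that are highest on a nondegenerate subinterval, with one point $x$ for each line. This leaves $f_2$ unchanged, can only lower $f_0$, and can only raise $f_1$. Lemma 3 now contradicts Eq. (C3).

Finally, take finite sets $K$ that become dense in $\Omega$. The functions $g^+$ and $(g+u)^+$ converge uniformly, and the maximizers converge to $\xi_g(z)$ wherever it is unique. Dominated convergence proves Eq. (C1). ∎

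## Appendix D: Statistics of Maximum-Work Selection

### 1. Proof of Result 4

Let $\beta=2\kappa/(1+\kappa)$ and $u=g_p-g_{p'}$. Where both densities are positive,

$$
\frac{w_{p'}-w_p}{1+\kappa}=(1-\beta)\Big(\ln\frac{p'}p+\frac u\eta\Big)+\frac\beta2\ln\frac{p'}p .
$$

Hölder's inequality and Eq. (7) give

$$
\Big\langle e^{(w_{p'}-w_p)/(1+\kappa)}\Big\rangle_p\le\langle e^{u/\eta}\rangle_{p'}^{1-\beta}\Big(\int\sqrt{pp'}\,d\pi\Big)^\beta\le e^{-\beta B(p,p')}.
$$

By Jensen's inequality the same bound holds for cell-averaged work. For each candidate, form the product

$$
\prod_{j<L}\exp\Big[\frac{w_{\theta_j}(y_j)-w_{\theta^*_j}(y_j)}{1+\kappa}+\beta B(\theta_j^*,\theta_j)\Big],
$$

setting a factor to zero when $\theta_j(y_j)=0$. Each factor has conditional mean at most one given the past. By Markov's inequality and a union bound, all $M$ products are at most $M/\delta$ with probability at least $1-\delta$. A maximum-work candidate produces at least as much work as $\theta^*$, and Eq. (9) follows.

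### 2. Local Form of the Lost Work

Fix a regular $\theta$. Let $\mathcal H$ be the space of functions on $\mathcal Y$ with $\theta$-mean zero, with inner product $(f,f')=\langle ff'\rangle_\theta$. Define $A$ by

$$
w_{\theta(1+f)}=w_\theta+Af+o(\|f\|),\qquad f\in\mathcal H .
$$

The mean $\langle w_{\theta(1+f)}\rangle_\theta$ is maximal at $f=0$, so $A$ maps $\mathcal H$ into itself.

Since $R\ge0$, the vector $w_{\theta'}$ is a subgradient of $\Phi$ at each $\theta'$ in the open simplex. It is continuous in $\theta'$, so it is the gradient. Thus $A$ is the second derivative of $\Phi$ at $\theta$, and is self-adjoint. Integrating the gradient along a segment gives

$$
R\big(\theta(1+f)\,\|\,\theta(1+f')\big)=\tfrac12\big(f-f',A(f-f')\big)+o(\|f\|^2+\|f'\|^2).\tag{D1}
$$

Relative entropy has the same expansion with $A=1$. Equation (8) therefore implies

$$
\kappa\preceq A\preceq1 .\tag{D2}
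$$

### 3. Asymptotic Covariance

Let $\theta=\theta(\vartheta_0)$, and let $\hat\theta$ be the empirical frequencies. The estimate $\hat\vartheta$ minimizes $R(\hat\theta\|\theta(\vartheta))$. By Eq. (8),

$$
\kappa\,\mathrm{KL}(\hat\theta\|\theta(\hat\vartheta))\le\mathrm{KL}(\hat\theta\|\theta)=O_P(1/L).
$$

Pinsker's inequality gives $\theta(\hat\vartheta)-\theta=O_P(L^{-1/2})$. Compactness and injectivity give consistency, and nonsingularity of $\mathcal I$ then gives $\hat\vartheta-\vartheta_0=O_P(L^{-1/2})$.

Let $J:\mathbb R^k\to\mathcal H$ be the derivative of $\ln\theta(\vartheta)$ at $\vartheta_0$, so that $\mathcal I=J^*J$. The vector $\zeta=\sqrt L(\hat\theta/\theta-1)$ converges in law to a standard Gaussian on $\mathcal H$. Put $h=\sqrt L(\vartheta-\vartheta_0)$. Equation (D1) gives

$$
L\,R(\hat\theta\|\theta(\vartheta))=\tfrac12\big(\zeta-Jh,A(\zeta-Jh)\big)+o_P(1),
$$

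uniformly for bounded $h$. The quadratic is strictly convex, so $\hat h=(J^*AJ)^{-1}J^*A\zeta+o_P(1)$. Hence

$$
\Gamma=(J^*AJ)^{-1}J^*A^2J\,(J^*AJ)^{-1}.\tag{D3}
$$

The last step is the classical Kantorovich inequality. Choose coordinates with $J^*J=1$, and put $C=J^*AJ$. Equation (D2) implies $A^2\preceq(1+\kappa)A-\kappa$, so

$$
\Gamma\preceq(1+\kappa)C^{-1}-\kappa C^{-2}\preceq\frac{(1+\kappa)^2}{4\kappa}.
$$

This proves Eq. (10).

## Appendix E: Training the Worst-Case Agent

The hardest source combines a distinction that is expensive to exploit with one that is almost free. In the units of Appendix C, take $\Omega=[-r,r]$ and three cells:

$$
C_1=[-r,-r+\delta),\qquad C_2=[r-2\delta,r-\delta),\qquad C_3=[r-\delta,r].
$$

Write $G_\delta(\theta)=G(p_\theta)$. By Eq. (A2), as $\delta\to0$ this converges uniformly to $G_0(\theta_1)$, the value of $G$ for point masses $\theta_1$ at $-r$ and $1-\theta_1$ at $r$.

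By Lemma 1 with $K=\{-r,r\}$, the function $G_0$ differs by a constant from the transform $\Psi^*$ of Lemma 3, with slopes $\pm r$ and $U=0$. In particular it is $C^2$. At $\theta_1=1/2$ the breakpoint is $0$, the density is $\rho\propto e^{r|t|-t^2/2}$, and $\rho(0)=1/(2I)$. Equation (C2) becomes

$$
\Psi''[u]=\frac{(u_2-u_1)^2}4\Big(1+\frac1b\Big),\qquad\text{so}\qquad G_0''(1/2)=4\eta .
$$

We now transfer this equality to cells of positive width. Consider the directions $e_1=(1,-\tfrac12,-\tfrac12)$ and $e_2=(0,1,-1)$, and let $f_i=e_i/\theta$. At regular points, $\partial_{e_i}^2G_\delta=(f_i,(1-A)f_i)$. By Eq. (D2), both terms of

$$
N_\delta(\theta)=\big[\eta\|f_1\|^2-\partial_{e_1}^2G_\delta\big]+\partial_{e_2}^2G_\delta
$$

are nonnegative. The limit $N_0$ is continuous. It vanishes at $\theta^\circ=(\tfrac12,\tfrac14,\tfrac14)$, where $\|f_1\|^2=4$.

Fix $\epsilon>0$. Choose a smooth probability density on the simplex, supported so near $\theta^\circ$ that the average of $N_0$ is below $\epsilon$. The gradient of $G_\delta$ is locally Lipschitz, so we may integrate by parts twice. Uniform convergence then shows that the average of $N_\delta$ is below $\epsilon$ for small $\delta$. Some regular $\theta$ therefore has $N_\delta(\theta)<\epsilon$.

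Since $\|f_i\|^2\ge4$, the Rayleigh quotients of $f_1$ and $f_2$ show that the two eigenvalues of $A$ at this $\theta$ satisfy

$$
\kappa\le\alpha_1\le\kappa+\epsilon,\qquad1-\epsilon\le\alpha_2\le1 .
$$

Let $\phi_1,\phi_2$ be the corresponding orthonormal eigenvectors. The three sharpness claims follow on letting $\epsilon\to0$.

1. By Eq. (D1), the ratio $R/\mathrm{KL}$ between $\theta$ and $\theta(1+t\phi_i)$ tends to $\alpha_i$ as $t\to0$. So both constants in Eq. (8) are optimal.

2. Let the data follow $\theta$, and offer the two candidates $\theta(1+t\phi_1)$ and $\theta(1+\gamma t\phi_2)$, with $\gamma^2$ slightly above $\alpha_1/\alpha_2$. For small $t$ the first produces more mean work, although its relative entropy is asymptotically $\gamma^{-2}$ times that of the second. So the factor $1/\kappa$ in Section V A is optimal.

3. Take the one-parameter family $\theta(\vartheta)=\theta\,[1+\vartheta(\sqrt{\alpha_2}\,\phi_1+\sqrt{\alpha_1}\,\phi_2)]$ on a small interval around $\vartheta_0=0$. Equation (D3) gives the efficiency

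$$
\frac1{\Gamma\,\mathcal I}=\frac{4\alpha_1\alpha_2}{(\alpha_1+\alpha_2)^2}\ \longrightarrow\ \frac{4\kappa}{(1+\kappa)^2}.
$$

This completes the proofs of Results 3 and 5.

## References

[1] A. B. Boyd, J. P. Crutchfield, and M. Gu. Thermodynamic machine learning through maximum work production. arXiv:2006.15416.

[2] P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32:1367, 2004.

[3] E. Aurell, K. Gawędzki, C. Mejía-Monasterio, R. Mohayaee, and P. Muratore-Ginanneschi. Refined second law of thermodynamics for fast random processes. *J. Stat. Phys.* 147:487, 2012.

[4] R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29:1, 1998.

[5] R. Baptista, P. Birmpa, M. A. Katsoulakis, L. Rey-Bellet, and B. J. Zhang. Proximal optimal transport divergences. arXiv:2505.12097.

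[6] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6:695, 2005.

[7] F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. arXiv:2210.00726.

[8] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* 34:2180, 2006.

[9] A. B. Boyd, J. P. Crutchfield, M. Gu, and F. C. Binder. Thermodynamic overfitting and generalization: Energetic limits on predictive complexity. arXiv:2402.16995.

[10] L. Touzo, M. Marsili, N. Merhav, and É. Roldán. Optimal work extraction and the minimum description length principle. arXiv:2006.04544.

[11] A. Kolchinsky and D. H. Wolpert. Dependence of dissipation on the initial distribution over states. *J. Stat. Mech.* 083202, 2017.

[12] C. Xu, X. Cheng, and Y. Xie. Normalizing flow neural networks by JKO scheme. arXiv:2212.14424.

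[13] T. Schröder, Z. Ou, J. N. Lim, Y. Li, S. J. Vollmer, and A. B. Duncan. Energy discrepancies: A score-independent loss for energy-based models. arXiv:2307.06431.

[14] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172:3321, 2023.

[15] C. Letrouit and T. Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659.

[16] Y. Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272.

[17] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms* 4:359, 1993. We use the statement in R. Kannan, L. Lovász, and M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* 13:541, 1995.

[18] K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88:69, 1988.

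[19] M. Jacobs, I. Kim, and J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557.
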